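# Proving the Equivalence of Edges by Comparing a Single Conditional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemeire, Meganck, Cartella, Liu and Statnikov showed that when two sets of variables carry the same information about a target, the edges from either set to the target can be exchanged without affecting the Markov condition. Their proof reroutes active paths. We give a proof in which the two graphs share one ordering of the variables. Their Markov conditions then differ in a single conditional distribution, and information equivalence says that this distribution is unchanged. The same comparison settles the minimality clause of the theorem, which the original proof does not treat: it holds exactly when neither set has a redundant member. No densities are assumed.

## 1 Introduction

The aim of this note is a simple proof of the main theorem of Lemeire et al. [1, Theorem 4], which says that basic information equivalences give equivalent edge sets. Take the chain $X\to Y\to Z$ with $Y=f(X)$. Then $P(Z|X)=P(Z|Y)$. If the variables are generated in the order $X,Y,Z$, it makes no difference whether the last step reads $X$ or $Y$. So the edge $X\to Z$ can replace $Y\to Z$. We show that the general case needs nothing more than this observation.

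The proof in [1], the only earlier one known to us, works with dependencies. It takes an active path through one edge set and builds a path through the other. To keep the new path active it must find an unconditioned variable, connect the two sets and exclude a v-structure. This relies on an auxiliary result [1, Property 3] that is stated there without proof. None of these steps occurs below, and no result of [1] is used.

The ingredients are known. That the Markov condition can be checked along one ordering is due to Verma and Pearl [2]; see also Lauritzen et al. [3]. It underlies Pearl's construction of a DAG from Markov boundaries among predecessors [4], which is the closest precedent for our argument. The identity $P(Z|X)=P(Z|Y)$ appears in [1] as a motivation, with credit to [5]. Peters [6] uses its conditional form to study the intersection property. Our contribution is to derive the theorem directly from these two ideas and to determine when its minimality clause holds.

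We first prove the ordered form of the Markov condition, so that nothing is left inside a citation. We then prove the theorem, and give two examples that mark the limits of its statement.

## 2 The problem

Let $\boldsymbol V$ be a finite set of random variables with an arbitrary joint distribution $P$. Boldface letters denote subsets of $\boldsymbol V$, and commas denote unions. We use the symmetry of conditional independence and the elementary rule [7]

$$
\boldsymbol A\perp\!\!\!\perp \boldsymbol B,\boldsymbol D\mid \boldsymbol C
\quad\Leftrightarrow\quad
\boldsymbol A\perp\!\!\!\perp \boldsymbol B\mid \boldsymbol C
\ \ \&\ \
\boldsymbol A\perp\!\!\!\perp \boldsymbol D\mid \boldsymbol B,\boldsymbol C. \tag{1}
$$

An equation $P(Z|\boldsymbol S)=P(Z|\boldsymbol T)$ means almost sure equality for each event concerning $Z$. For $\boldsymbol S\subseteq\boldsymbol T$ it says that $Z\perp\!\!\!\perp\boldsymbol T\setminus\boldsymbol S\mid\boldsymbol S$. By Eq. 1, every set between $\boldsymbol S$ and $\boldsymbol T$ then gives the same conditional distribution.

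A walk in a DAG is *active* given $\boldsymbol C$ if each collider is in $\boldsymbol C$ or has a descendant there, and each non-collider, endpoints included, is outside $\boldsymbol C$. Walks of length zero are allowed. The set $\boldsymbol C$ *d-separates* $\boldsymbol A$ from $\boldsymbol B$ if no active walk joins them.[^1] A DAG on $\boldsymbol V$ is *Markovian* for $P$ if, for disjoint sets, this always implies $\boldsymbol A\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol C$.

**Property 1** (Verma and Pearl [2]) *Order $\boldsymbol V$ so that all edges of the DAG $G$ point forward. Write $pa(N)$ for the parents of $N$ and $pre(N)$ for all variables before $N$. Then $G$ is Markovian if and only if*

$$
P(N\mid pa(N))=P(N\mid pre(N))\qquad\text{for every }N\in\boldsymbol V. \tag{2}
$$

**Proof** Given $pa(N)$, a walk from $N$ to an earlier variable is never active. Either it starts through a parent, or its first collider comes after $N$, as do all descendants of that collider. So a Markovian DAG satisfies Eq. 2.

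The converse is the usual induction on $|\boldsymbol V|$. Let $\boldsymbol C$ d-separate $\boldsymbol A$ from $\boldsymbol B$, let $N$ be the last variable, and put $\boldsymbol C'=\boldsymbol C\setminus\{N\}$ and $\boldsymbol Q=pa(N)\setminus\boldsymbol C$. A walk active in $G-N$ given $\boldsymbol C'$ is active in $G$ given $\boldsymbol C$. So induction settles the case $N\notin\boldsymbol A\cup\boldsymbol B\cup\boldsymbol C$.

If $N\in\boldsymbol A$, no active walk joins $\boldsymbol Q$ to $\boldsymbol B$, since it would extend to $N$. If $N\in\boldsymbol C$, active walks cannot join $\boldsymbol Q$ to both $\boldsymbol A$ and $\boldsymbol B$, since they would link up through the collider $N$. After swapping $\boldsymbol A$ and $\boldsymbol B$ if necessary, we may thus assume that $N\in\boldsymbol A\cup\boldsymbol C$ and that $\boldsymbol C$ d-separates $\boldsymbol A'=(\boldsymbol A\cup\boldsymbol Q)\setminus\{N\}$ from $\boldsymbol B$. Induction gives $\boldsymbol A'\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol C'$. Since $pa(N)\subseteq\boldsymbol A'\cup\boldsymbol C'$, Eq. 2 gives $N\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol A',\boldsymbol C'$. By Eq. 1, $\boldsymbol A',N\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol C'$, and hence $\boldsymbol A\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol C$. ∎

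### 2.1 Information equivalences

Fix disjoint sets $\boldsymbol X,\boldsymbol Y$ and a variable $Z$ outside both. From now on, $\boldsymbol W$ ranges over the subsets of $\boldsymbol V\setminus(\boldsymbol X\cup\boldsymbol Y\cup\{Z\})$. In [1], *information equivalence* of $\boldsymbol X$ and $\boldsymbol Y$ for $Z$ is defined by

$$
\boldsymbol X,\boldsymbol Y\not\perp\!\!\!\perp Z\mid\boldsymbol W
\quad\&\quad
\boldsymbol X\perp\!\!\!\perp Z\mid\boldsymbol W,\boldsymbol Y
\quad\&\quad
\boldsymbol Y\perp\!\!\!\perp Z\mid\boldsymbol W,\boldsymbol X. \tag{3}
$$

The equivalence is *basic* if every set that screens off $\boldsymbol X$ or $\boldsymbol Y$ from $Z$ is itself information equivalent. We use this notion only through the standing assumption of [1].

**Assumption 1** *If the equivalence is basic, then Eq. 3 is valid for every $\boldsymbol W$.*

Call $X\in\boldsymbol X$ *redundant* if $X\perp\!\!\!\perp Z\mid\boldsymbol W,\boldsymbol X\setminus\{X\}$ for every $\boldsymbol W$, and likewise for members of $\boldsymbol Y$. Such a variable never adds information about $Z$ to the rest of its own set.

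### 2.2 Equivalent edges

We give a separate name to the first clause of [1, Definition 1].

**Definition 1** *Disjoint edge sets $\boldsymbol E_1,\boldsymbol E_2$ are* interchangeable *if, whenever $G\cup\boldsymbol E_1$ and $G\cup\boldsymbol E_2$ are DAGs and $G$ is not Markovian,*

$$
G\cup\boldsymbol E_1\text{ is Markovian}\quad\Leftrightarrow\quad G\cup\boldsymbol E_2\text{ is Markovian}.
$$

*They are* equivalent edge sets *if, in addition, deleting any one edge from either set destroys interchangeability.*

Two conditions are left implicit in the statement in [1]. The first is that the graphs compared are acyclic; the proof there assumes this by starting from a DAG that contains both edge sets. The second is that $\boldsymbol X$ and $\boldsymbol Y$ have no redundant members, which matters only for the minimality clause. Section 3 shows that the statement is false if either condition is dropped.

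For a set $\boldsymbol U$, write $\boldsymbol E_{\boldsymbol U}=\{U\to Z:U\in\boldsymbol U\}$.

**Theorem 2** *Let $\boldsymbol X$ and $\boldsymbol Y$ be a basic information equivalence for $Z$. Under Assumption 1:*

*(a) $\boldsymbol E_{\boldsymbol X}$ and $\boldsymbol E_{\boldsymbol Y}$ are interchangeable.*

*(b) They are equivalent edge sets if and only if neither $\boldsymbol X$ nor $\boldsymbol Y$ has a redundant member.*

**Proof** (a) Let $G\cup\boldsymbol E_{\boldsymbol X}$ and $G\cup\boldsymbol E_{\boldsymbol Y}$ be DAGs. Their union is acyclic, because a simple directed cycle enters $Z$ at most once and so would lie in one of them. Choose an ordering in which the edges of both point forward. The two graphs then impose the same Eq. 2 at every variable other than $Z$.

Let $\boldsymbol S$ be the parents of $Z$ in $G$, and put $\boldsymbol W=\boldsymbol S\setminus(\boldsymbol X\cup\boldsymbol Y)$. The set $\boldsymbol S\cup\boldsymbol X$ lies between $\boldsymbol W\cup\boldsymbol X$ and $\boldsymbol W\cup\boldsymbol X\cup\boldsymbol Y$, and symmetrically for $\boldsymbol S\cup\boldsymbol Y$. So Eq. 3 gives

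$$
P(Z\mid\boldsymbol S,\boldsymbol X)=P(Z\mid\boldsymbol W,\boldsymbol X,\boldsymbol Y)=P(Z\mid\boldsymbol S,\boldsymbol Y). \tag{4}
$$

Hence the graphs impose the same Eq. 2 at $Z$ too. By Property 1, both are Markovian or neither is.

(b) By symmetry it suffices to consider deleting $X\to Z$ with $X\in\boldsymbol X$. Put $\boldsymbol X'=\boldsymbol X\setminus\{X\}$. Since $P(Z|\boldsymbol W,\boldsymbol X)=P(Z|\boldsymbol W,\boldsymbol X,\boldsymbol Y)$, the variable $X$ is redundant exactly when

$$
P(Z\mid\boldsymbol W,\boldsymbol X')=P(Z\mid\boldsymbol W,\boldsymbol X,\boldsymbol Y) \tag{5}
$$

for every $\boldsymbol W$. In that case Eq. 4 also holds with $P(Z|\boldsymbol S,\boldsymbol X')$ as its first term. The proof of (a) then shows that $\boldsymbol E_{\boldsymbol X'}$ and $\boldsymbol E_{\boldsymbol Y}$ are still interchangeable.

Otherwise take a $\boldsymbol W$ that violates Eq. 5. Order the variables as $\boldsymbol W,\boldsymbol X,\boldsymbol Y,Z$, followed by the rest. Let $G$ have all forward edges except those in $\boldsymbol E_{\boldsymbol X}\cup\boldsymbol E_{\boldsymbol Y}$. Then Eq. 2 is trivial at every variable other than $Z$. At $Z$ it fails for $G$ and holds for $G\cup\boldsymbol E_{\boldsymbol Y}$, both by Eq. 3. It fails for $G\cup\boldsymbol E_{\boldsymbol X'}$ by the choice of $\boldsymbol W$. So $\boldsymbol E_{\boldsymbol X'}$ and $\boldsymbol E_{\boldsymbol Y}$ are not interchangeable. ∎

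## 3 The implicit conditions

### 3.1 Acyclicity

Let $M$ and $Z$ be independent fair bits and let $X=Y=(M,Z)$. The sets $\{X\}$ and $\{Y\}$ satisfy Eq. 3 for every $\boldsymbol W$. The equivalence is basic, since a set that screens off either of them from $Z$ must contain $X$ or $Y$.

Let $G$ be $X\to M\to Y\leftarrow Z$. It is not Markovian, because $M$ d-separates $X$ from $Z$ although they are dependent given $M$. Adding $X\to Z$ makes it Markovian, by Property 1 with the order $X,M,Z,Y$. Adding $Y\to Z$ instead creates a cycle. Applying d-separation to this cyclic graph does not help, since $M$ still separates $X$ from $Z$.

### 3.2 Redundancy

Let $X_1=Y$ be a fair bit, let $Z$ be this bit flipped independently with probability $1/4$, and let $X_2$ be a fair bit independent of all three. The sets $\{X_1,X_2\}$ and $\{Y\}$ satisfy Eq. 3 for the only available set, $\boldsymbol W=\emptyset$. The equivalence is basic, since a screening set must contain $X_1$ or $Y$ and then gives the same conditional distribution of $Z$.

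Yet $X_2$ is redundant, so the edge $X_2\to Z$ can be deleted without losing interchangeability. The minimality clause therefore does not follow from the hypotheses as printed in [1]. Theorem 2(b) proves it in every case in which it is true.

## 4 Conclusions

Under a common ordering, exchanging the edges of an information equivalence changes the Markov condition only at the target, and Eq. 4 shows that the change has no effect. This replaces the rerouting of paths in [1] and the auxiliary property behind it. The argument needs no joint density, so it covers deterministic relations between continuous variables. Applied to one nearly complete DAG, it also shows that every edge from a non-redundant variable is needed.

[^1]: As is well known, walks and paths give the same notion. If a vertex $U$ repeats in an active walk, cut out the piece between two occurrences. If $U$ is now a non-collider, it was one at one of those occurrences, so $U\notin\boldsymbol C$. If it is now a collider, follow the removed piece from $U$ as long as the arrows point forward. By acyclicity this stops at a collider of the old walk, which is $U$ or a descendant of $U$. In both cases the shorter walk is active.
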